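# THE TYPICAL MARGIN OF THE OPTIMALITY CONDITIONS IN LINEARLY CONSTRAINED PROGRAMMING

Claude

*Autonomous unpublished manuscript*

A possibly nonconvex function with Lipschitz Hessian is minimized over a bounded polyhedron, after the linear costs and all right-hand sides have been perturbed uniformly at random. Let $K$ bound the dimensions and the size of the data relative to the perturbation. With probability at least $1-1/K$, the problem is infeasible or its global solution satisfies the strong second-order conditions with margin at least $\exp(-C(\log K)^2/\log\log K)$. Concave quadratic programs show that this is exact up to the value of $C$.

## 1. From generic conditions to margins.

Spingarn and Rockafellar [13] justified the standard hypotheses of nonlinear programming by proving that they fail only for a null set of linear costs and right-hand sides. But convergence theorems and sensitivity estimates use these hypotheses through the constants in them, and a null set can pass extremely close to every point. One therefore wants to know by how much the conditions typically hold.

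We answer this question for global solutions under linear constraints. Consider

$$\text{minimize } F(x)=f(x)-v\cdot x\ \text{ subject to }\ a_i\cdot x\le b_i+u_i,\quad i=1,\dots,m, \tag{$Q(v,u)$}$$

where $f$ is of class $C^2$ on $R^n$ and $(v,u)$ is uniformly distributed on $[0,1]^{n+m}$. Call this class of problems *$K$-bounded* if

- $n$, $m$, $|a_i|$ and $|b_i|$ are at most $K$;
- every feasible point of every problem in the class has norm at most $K$;
- on the ball $\Omega=\{|x|\le 2K\}$, the gradient of $f$, its Hessian, and the Lipschitz constant of its Hessian are bounded by $K$.

Perturbations of smaller amplitude are covered by dividing the data by that amplitude.

At a solution $x$, let $s_i=b_i+u_i-a_i\cdot x$ be the slacks, $I$ the active set, $A_I$ the matrix of active rows, and $y$ the multiplier vector. The *strong second-order conditions* require four numbers to be positive:

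$$\sigma=\min_{|\lambda|=1}|A_I^T\lambda|,\qquad \min_{i\notin I}s_i,\qquad \min_{i\in I}y_i,\qquad \min_{A_Id=0,\ |d|=1}d\cdot\nabla^2f(x)d. \tag{1.1}$$

The *margin* of $(Q(v,u))$ is the least of them at the global solution. It is taken to be $0$ if that solution is not unique, and $\infty$ if the problem is infeasible.

Our main result is that the smallest median margin among $K$-bounded classes is

$$\exp\Big(-\Theta\Big(\frac{(\log K)^2}{\log\log K}\Big)\Big).$$

The last two numbers in (1.1) are typically at least an inverse power of $K$. The first two can both be as small as the displayed quantity.

The qualitative theorem of [13] has been extended widely, for instance to semialgebraic problems by Drusvyatskiy, Ioffe and Lewis [5]. Yomdin's quantitative Sard theorem [14] supplies margins, but with losses exponential in the dimension. Inverse polynomial bounds are known in the smoothed analysis of linear programs with perturbed matrices (Spielman and Teng [12], Dunagan, Spielman and Teng [6]) and of binary programs (Beier and Vöcking [2], Friedlander [9]). Cortild and Cartis [4] treat random quadratic perturbations of unconstrained problems. The theorems below show that a different law governs nonconvex problems under the perturbations of [13].

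The guarantee is proved by showing that the number of nearly degenerate directions falls by a factor of order $\log K$ whenever the scale falls by a fixed power of $K$. The example reverses this process: it gains a power of $K$ in scale at the price of a power of $\log K$ in size. The guarantee does not cover curved constraints or nonglobal local minimizers. The example uses some very small coefficients, as the definition permits.

Throughout, $K$ is sufficiently large and $c,C$ denote positive absolute constants. In §§2–3, both $a\lesssim b$ and $a=O(b)$ mean $|a|\le K^Cb$.

## 2. Guaranteed margins.

**THEOREM 1.** *In every $K$-bounded class, with probability at least $1-1/K$, the problem is infeasible or has a unique global solution $x$ with the following properties.*

(a) *The last two numbers in (1.1) are at least $K^{-C}$, and $F(x')\ge F(x)+K^{-C}|x'-x|^2$ for all feasible $x'$.*

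(b) *The first two numbers in (1.1) are at least $K^{-C(1+\log m/\log\log K)}$.*

Three tools are needed. The first combines the almost everywhere calmness of the optimal value (cf. Clarke [3]) with the contact argument of Alexandrov, Bakelman and Pucci. Put $\tau=e^{-K}$ and

$$\Phi(x)=F(x)+Y\max_i(a_i\cdot x-b_i-u_i)_+ .$$

**LEMMA 1.** *There are $Y\lesssim1$ and $\kappa\gtrsim1$ such that, with probability at least $1-1/(2K)$, the problem is infeasible or has a solution $x$ satisfying*

$$\Gamma(d):=\Phi(x+d)-\Phi(x)\ \ge\ \kappa|d|^2+\kappa\sum_i\frac{(a_i\cdot d)^2}{s_i+|a_i\cdot d|+\tau}\qquad(x+d\in\Omega). \tag{2.1}$$

PROOF. Fix $v$, and let $\phi(u)$ be the optimal value over $\Omega$. On a line parallel to $\mathbf 1=(1,\dots,1)$, $\phi$ is nonincreasing and its finite values have oscillation $O(1)$. By the rising sun lemma, the points of the line where $\phi(u)$ is finite and $\phi(u+t\mathbf 1)<\phi(u)-Yt$ for some $t>0$ have length $O(1/Y)$. Choose $Y$ so that such $u$ have probability at most $1/(4K)$. For any other feasible $u$, taking $t$ to be the largest constraint violation at $x'$ gives $\Phi(x')\ge\phi(u)$. Thus every solution minimizes $\Phi$ on $\Omega$.

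Now fix $u$. Define $\beta$ by $\beta''(s)=1/(|s|+\tau)$ and $\beta(0)=\beta'(0)=0$, and put

$$B(x)=2\kappa\Big(|x|^2+\sum_i\beta(b_i+u_i-a_i\cdot x)\Big).$$

Choose $\kappa\gtrsim1$ so that $|\nabla B|\le K^{-3}$ on $\Omega$. For almost every $v'$, the function $\Phi_{v'}-B$ has a unique minimizer $x(v')$ on $\Omega$. The map $x(\cdot)$ is the gradient of a convex function, so by Alexandrov's theorem it has a positive semidefinite derivative almost everywhere. For $x=x(v')$ and $v=v'+\nabla B(x)$,

$$\Phi_v(x+d)-\Phi_v(x)\ge B(x+d)-B(x)-\nabla B(x)\cdot d .$$

This gives (2.1) with $|s_i|$ in place of $s_i$. In particular $x$ is the only minimizer of $\Phi_v$, so $v'\mapsto v$ is injective. Its Jacobian $\det(\mathrm{Id}+\nabla^2B\,Dx)$ is at least $1$. By the area formula [8], it maps $[K^{-3},1-K^{-3}]^n$ onto a subset of the unit cube of measure at least $1-2K^{-2}$. Intersecting the two events proves the lemma. ∎

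Call $(v,u)$ *good* if (2.1) and the strong second-order conditions hold at its solution. By [13], the latter requirement removes only a null set. At a good parameter, minimality of $\Phi$ gives $\sum y_i\le Y$. We measure degeneracy at scale $r$ by

$$N_r=\#\{i:0<s_i\le r^2\}+\#\{\text{singular values of }A_I\text{ that are}\le r\}.$$

The second tool concerns convex problems. It uses the area formula for monotone maps, for which see Alberti and Ambrosio [1].

**LEMMA 2.** *Let $P$ be positive definite. Minimize $\frac12x\cdot Px-w\cdot x$ subject to $a_i\cdot x\le b_i+u_i$, with at most $K$ variables and $K$ constraints. Let $(w,u)$ be uniform on a box with sides $\delta$ in $w$ and $\delta^2$ in $u$. Consider the event that the solution satisfies the strong second-order conditions, lies in a given ball of radius $D$, has multipliers at most $Y$, and has $N_r\ge2k-1$. Its probability is at most*

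$$(Kr^2/\delta^2)^k+(2K^4DYr^2/\delta^3)^k .$$

PROOF. If $k$ given constraints are inactive, the solution is that of the problem without them, and so is independent of their right-hand sides. A union bound gives the first term as a bound for the probability of $k$ small slacks.

Otherwise $A_I$ has $k$ singular values at most $r$. Since $A_I\,\partial x/\partial u_I=\mathrm{Id}$, the Cauchy–Binet formula gives a $k\times k$ submatrix $B=\partial x_{S}/\partial u_{S'}$ with $(\det B)^2\ge(Kr)^{-2k}$. Fix $S$, $S'$ and all remaining parameters. The map $(w_S,u_{S'})\mapsto(x_S,-y_{S'})$ is monotone, and it is affine near each point in question. The skew part of its derivative has off-diagonal blocks $B$ and $-B^T$, and the symmetric part is positive semidefinite. Its Jacobian is therefore at least $(\det B)^2$.

A maximal monotone extension has convex fibers, so the map is injective on these points. Their image has volume at most $(2DY)^k$. Dividing by $\delta^{3k}$ and summing over at most $K^{2k}$ choices of $S,S'$ gives the second term. ∎

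The third tool rests on the following result; see [10] and [11, Chapter 7].

**MILMAN'S THEOREM.** *For every origin-symmetric convex body in $R^h$ there is a centered ellipsoid such that each of the two is covered by $C^h$ translates of the other.*

**LEMMA 3.** *Let $\mathcal K,\mathcal V\subset R^h$ be origin-symmetric convex bodies lying between the centered balls of radii $a$ and $b$. Let $Q$ be symmetric with $Q\mathcal K\subset8\mathcal V$. Then there is a positive definite $P$, with eigenvalues in $[a/b,b/a]$, such that $P\mathcal K$ is covered by $C^h$ translates of $\mathcal V$, and the eigenvalues of $P^{-1}Q$ satisfy $\prod(1+|\lambda_j|)\le C^h$.*

PROOF. Take Milman ellipsoids $\mathcal E_1,\mathcal E_2$ for $\mathcal K,\mathcal V$. We may move their semiaxes to the nearest points of $[a,b]$. Indeed, with $\mathbb B$ the unit ball, the modified ellipsoid $\mathcal E'$ satisfies $\mathcal E\cap b\mathbb B\subset\sqrt2\,\mathcal E'$ and $\mathcal E'\subset\mathcal E+a\mathbb B$, so both coverings survive with a larger $C$.

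Let $P$ be the positive definite map with $P\mathcal E_1=\mathcal E_2$. The first two assertions follow. Moreover, $P^{-1}Q\mathcal E_1$ is covered by $C^h$ translates of $\mathcal E_1$, whence $\mathrm{vol}(\mathcal E_1+P^{-1}Q\mathcal E_1)\le C^h\,\mathrm{vol}\,\mathcal E_1$. Thus $\prod(1+\sigma_j)\le C^h$ for the singular values of $P^{-1}Q$ in the inner product defined by $\mathcal E_1$. Weyl's inequality $\prod(1+|\lambda_j|)\le\prod(1+\sigma_j)$ finishes the proof. ∎

## 3. The decay of degeneracy.

**LEMMA 4.** *There are absolute constants $C_0,C_1$ with the following property. Put $\varepsilon=K^{-C_1}$ and let $e^{-K/10}\le r\le1$. Then the good parameters with $N_{\varepsilon^5r}>C_0N_r/\log K$ have probability at most $K^{-3}$.*

The idea is to halve the small slacks. If there are $N$ of them, this costs only a factor $2^{N}$ in measure. Afterwards the Hessian is controlled by $\Gamma$ with an absolute constant, which allows a comparison with convex problems at a further cost of $C^N$.

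PROOF. The constants hidden in $\lesssim$ and $O(\cdot)$ will not depend on $C_1$, which is chosen last. Put

$$R=\varepsilon r,\qquad E=\varepsilon^4R^2,\qquad \delta=\varepsilon\sqrt E,\qquad r'=\varepsilon\delta=\varepsilon^5r .$$

Partition the unit cube into boxes with $v$-sides in $[R/2,R]$ and $u$-sides in $[R^2/2,R^2]$. Fix a box $W$ and an integer $0\le N\le m$. Let $\mathcal B$ be the set of good parameters in $W$ with $N_r=N$ and $N_{r'}>C_0N/\log K$. It suffices to prove

$$\mathrm{vol}\,\mathcal B\le CK^{-5}\,\mathrm{vol}\,W. \tag{3.1}$$

*Step 1. Coordinates.* Fix a parameter in $\mathcal B$, with solution $x^0$, active set $I^0$ and slacks $s^0$. Put $J=\{i:s_i^0\le r^2\}$ and $Q=\nabla^2f(x^0)$. We write $Q(d,d')=d\cdot Qd'$ and $Q(d)=Q(d,d)$.

For two good parameters with solutions $x,x'$,

$$\Gamma(x'-x)+\Gamma'(x-x')\le(v'-v)\cdot(x'-x)+2Y|u'-u| .$$

By (2.1), the solution is therefore continuous on the good set, and throughout $\mathcal B$

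$$|x-x^0|\lesssim R,\qquad s_i\lesssim R^2\quad(i\in I^0),\qquad s_i\ge r^2/2\quad(i\notin J).$$

Let $T=\ker A_J$. Let $Z$ be spanned by the right singular vectors of $A_{I^0}$ with singular values above $r$, and let $H$ be the orthogonal complement of $T\oplus Z$. Then $\dim H\le N$.

By (2.1), $Q\ge2\kappa$ on $T$. A shear along $T$ of norm $O(1)$ therefore arranges that $Q(T,H\oplus Z)=0$. It leaves $A_J$ and volumes unchanged, and alters the other estimates only by powers of $K$. We use these coordinates, with subscripts denoting components.

*Step 2. Halving.* For each parameter in $\mathcal B$, decrease $u_i$ by $s_i/2$ whenever $0<s_i\le\varepsilon R^2$. The solution and multipliers do not change, and the original parameter can be recovered from the new one.

By continuity and the implicit function theorem, the solution agrees locally on $\mathcal B$ with a $C^1$ function that does not depend on the inactive $u_i$. The halving map thus has Jacobian at least $2^{-N}$, and its image $\mathcal B'$ satisfies $\mathrm{vol}\,\mathcal B\le2^N\,\mathrm{vol}\,\mathcal B'$.

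From now on $s$ and $\Gamma$ refer to parameters in $\mathcal B'$. They satisfy (2.1) with $\kappa/2$. Since $|A_{I^0}d|\ge r|d_Z|$, it follows that

$$|d_Z|\lesssim\Gamma(d)/r+\varepsilon\sqrt{\Gamma(d)}. \tag{3.2}$$

Consequently,

$$|z\cdot d|\lesssim\sqrt\varepsilon\,(\Gamma(d)+E)\qquad\text{if } z\in Z,\ |z|\lesssim\sqrt{E/\varepsilon}. \tag{3.3}$$

The gain from halving is the inequality

$$|Q(d)|\le3\Gamma(d)\qquad\text{whenever }\Gamma(d)\le\varepsilon^2R^2. \tag{3.4}$$

To prove it, note that for such $d$, (2.1) gives $|d|\lesssim\varepsilon R$, and $|a_i\cdot d|\le s_i/2$ for every inactive constraint that was not halved. Put

$$G(d)=\nabla F(x)\cdot d+Y\max_i(a_i\cdot d-s_i)_+ .$$

This is nonnegative because $\sum y_i\le Y$. If $\Gamma_{\rm old}$ is the function before halving, then

$$\Gamma(d)=G(d)+\tfrac12Q(d)+O(R|d|^2),\qquad 0\le\Gamma_{\rm old}(2d)=2G(d)+2Q(d)+O(R|d|^2).$$

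The errors are at most $\Gamma(d)/100$. The first relation bounds $Q(d)$ above, and the two together bound it below. This proves (3.4).

*Step 3. Clusters.* Fix $v_T$. Partition the space of $(v_Z,u)$ into cells with sides $\sqrt{E/\varepsilon}$ in $v_Z$ and $\delta^2$ in $u$, and consider the parameters of $\mathcal B'$ in one cell. For such a parameter $p$, with solution $x$, put $g_p=\Phi_p-\min_\Omega\Phi_p$ and

$$\mathcal V_p=\{z\in H:\ |z|\le\Lambda\sqrt E,\ \ |z\cdot(\xi-x)|\le g_p(\xi)+E\ \text{ for all }\xi\in\Omega\}.$$

Here $\Lambda\lesssim1$ is sufficiently large. By (2.1), $\mathcal V_p$ contains a ball of radius $\gtrsim\sqrt E$. These bodies are analogues of Macbeath regions, and we cover with them in the manner of Ewald, Larman and Rogers [7].

Choose a maximal family of parameters $p$ for which the sets $v_H(p)+\frac14\mathcal V_p$ are disjoint. The set belonging to any $p'$ meets that of some chosen $p$. Let $p^*$ be a parameter in the same cell, with the same $v_T$, whose $H$-component is a point of intersection.

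By (3.3), $\Phi_{p^*}-\Phi_p$ differs from its value at $x$ by at most $(g_p+E)/3$. Hence

$$\tfrac23(g_p+E)\le g_{p^*}+E\le\tfrac53(g_p+E).$$

The same holds for $p'$, so $g_p+E$ and $g_{p'}+E$ are within a factor $3$ of each other. It follows that $\mathcal V_{p'}\subset6\mathcal V_p$. It also follows that the difference $a=x'-x$ of the solutions has $\Gamma_p(a)\le2E$.

Thus $|a|\lesssim\sqrt E$, and $|a_Z|\lesssim\varepsilon\sqrt E$ by (3.2). Since $\nabla_Tf(x)=v_T=\nabla_Tf(x')$, we also have $|a_T|\lesssim R|a|$.

Now apply (3.4), at $p$ and at $p'$, to the identity $2Q(a,d)=Q(d)+Q(a)-Q(d-a)$. When $\Gamma_p(d)\le\varepsilon^2R^2/4$, this gives

$$|Q(a,d)|\le6(\Gamma_p(d)+E).$$

For the remaining $d$, the same bound follows from $|Q(a,d)|\lesssim\sqrt{E\,\Gamma_p(d)}$. Let $Q_H$ be the restriction of the form $Q$ to $H$. Discarding $a_Z$, $a_T$ and, by (3.3), the $Z$-component of $Qa_H$, we obtain $Q_Ha_H\in8\mathcal V_p$.

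Write $\mathcal V=\mathcal V_p$ and $\mathcal K=\{h\in H:|h|\le\Lambda\sqrt E,\ Q_Hh\in8\mathcal V\}$. We have shown that every $p'$ satisfies, for some chosen $p$,

$$v_H(p')-v_H(p)\in2\mathcal V,\qquad a_H\in\mathcal K,\qquad |a-a_H|\lesssim\varepsilon\sqrt E. \tag{3.5}$$

Call the set of $p'$ satisfying (3.5) the *cluster* of $p$.

*Step 4. A convex problem for each cluster.* Apply Lemma 3 to $\mathcal K,\mathcal V,Q_H$. The resulting $P$ and its inverse have norm $O(1)$. Extend $P$ by the identity on $Z$. To a parameter $(v,u)$ of the cluster, with solution $x$, assign $(w,u)$, where

$$w=v-\nabla f(x)+Px_{H\oplus Z}\ \in\ H\oplus Z .$$

Then $x_{H\oplus Z}$ solves the convex problem of Lemma 2 with the constraints in $J$, and has the same slacks and multipliers. The assignment is injective: $(w,u)$ determines $x_{H\oplus Z}$, the equation $\nabla_Tf(x)=v_T$ then determines $x_T$, and $v$ follows.

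Let $T'=\ker A_I\cap(H\oplus Z)$, so that $\ker A_I=T\oplus T'$. Use as local coordinates the point $x$ of the active face and the normal vector $v-\nabla f(x)$. The Jacobian of the assignment is then

$$\frac{\det(\nabla^2f|_T)\,\det(P|_{T'})}{\det(\nabla^2f|_{T\oplus T'})}\ \ge\ \frac{\det(P|_{T'})}{\det(\nabla^2f|_{T'})},$$

by Fischer's inequality. For $d\in T'$, applying (3.2) to small multiples of $d$ gives $|d_Z|\lesssim\varepsilon|d|$. Hence

$$d\cdot\nabla^2f(x)d\le d_H\cdot(Q_H+P)d_H,\qquad d\cdot Pd\ge d_H\cdot Pd_H .$$

By the eigenvalue bound in Lemma 3, the Jacobian is at least $C^{-N}$.

By (3.5), $w_H$ ranges over a subset of a translate of $11\mathcal V+P\mathcal K$. The component $w_Z$ stays within $O(\sqrt E)$ of a translate of the $v_Z$-cube of the cell. The image of the cluster is therefore covered by grid boxes, with sides $\delta$ in $w$ and $\delta^2$ in $u$, of total volume at most

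$$2\,\mathrm{vol}(12\mathcal V+P\mathcal K)\,\mathrm{vol}(\text{cell})\le2C^N\,\mathrm{vol}(\tfrac14\mathcal V)\,\mathrm{vol}(\text{cell}).$$

Let $N'$ be the least integer exceeding $C_0N/\log K$, and let $k=\lceil N'/2\rceil\ge1$. Halving has not decreased $N_{r'}$. Lemma 2, with $D\lesssim\sqrt E$ and scale $r'$, shows that the image fills at most a fraction $(K^C\varepsilon)^k$ of each box.

*Step 5. Summation.* The sets $(v_H(p)+\frac14\mathcal V_p)\times(\text{cell})$ are disjoint. They lie in the $v_T$-slice of an enlargement of $W$ whose volume is at most $2\,\mathrm{vol}\,W$. Summing over them and integrating in $v_T$ gives

$$\mathrm{vol}\,\mathcal B\le C^{N+1}(K^C\varepsilon)^k\,\mathrm{vol}\,W .$$

Choose $C_0$ so that $C^N\le K^{N'}\le K^{2k}$. Then choose $C_1$ large enough for the preceding estimates and for $K^C\varepsilon\le K^{-7}$. This proves (3.1). ∎

PROOF OF THEOREM 1. Start from $N_1\le m$ and apply Lemma 4 repeatedly. After $j\le C(1+\log m/\log\log K)$ steps we have $N_r=0$ for $r=\varepsilon^{5j}$, outside a set of good parameters of probability at most $jK^{-3}$. Together with Lemma 1, this proves (b).

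The growth and curvature assertions in (a) follow from (2.1). For $i\in I$, choose $d$ with $A_Id=-te_i$ and $|d|\le t/r$, where $t=\sqrt\tau$. Then $x+d$ is feasible, and (2.1) gives $y_it+Kt^2/r^2\ge\kappa t/2$. Hence $y_i\ge\kappa/4$. ∎

## 4. Small margins.

**THEOREM 2.** *For every sufficiently large $K$ there is a $K$-bounded class of feasible problems, with $f$ concave and quadratic, having the following property. With probability at least $1-K^{-c}$, the global solution is a unique vertex at which both $\sigma$ and some positive slack are at most $K^{-c\log K/\log\log K}$.*

At such a solution, $\partial x/\partial u_I=A_I^{-1}$ has superpolynomial norm. Moreover, lowering one right-hand side by its small slack gives a problem whose global solution violates the strong conditions. The null set of [13] thus passes superpolynomially close to most points of the cube.

**COROLLARY.** *Let $\mu(K)$ be the infimum of the median margin over all $K$-bounded classes. Then, for large $K$,*

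$$c\,\frac{(\log K)^2}{\log\log K}\ \le\ \log\frac1{\mu(K)}\ \le\ C\,\frac{(\log K)^2}{\log\log K}.$$

The corollary follows at once from theorems 1 and 2.

The example alternates two devices. Many two-state choices can match a random right-hand side very accurately, as in a subset-sum problem. Accurately matched right-hand sides can in turn carry a tiny polygon, whose sides provide two-state choices on a finer scale.

The notation from here on is independent of §3. Let $M$ be a large integer, and put

$$L=\lceil\log_2M\rceil,\qquad J=L^{32},\qquad \ell=\lfloor c_0L/\log L\rfloor,\qquad \eta_k=L^{C_2k}M^{-1/8}.$$

Here $C_2$ is a large constant, and $c_0$ is then taken so small that $\eta_\ell\le M^{-1/9}$.

A *module* is a concave quadratic program with linear inequalities, whose linear costs and right-hand sides are independent and uniform on specified intervals, together with a linear function $x$ of its variables, called its *output*. Its *cost function* $V(x)$ is the least cost of producing output $x$.

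A *tie* of $V$ is a number $t$ for which $V(x)-tx$ has more than one minimizer. Minima are attained at vertices, so there are finitely many ties and the minimizer is constant between them. A function $G$ is *$\beta$-sharp* if $G(x)\ge G(x^*)+\beta|x-x^*|$ for some $x^*$ and all $x$.

Call $V$ *$\rho$-grained* if there are *nodes* $a_0<\dots<a_q$, with $q\ge0$, such that:

(G1) The *edges* $[a_{i-1},a_i]$ have lengths in $[\rho,2\rho]$, and the slopes of successive chords of $V$ over them increase by at least $\rho$.

(G2) On each edge, $V(x)+x^2$ is continuous and piecewise linear, with at most $J$ pieces, whose slopes differ by at most $\rho/M$.

(G3) $a_0$ is the unique minimizer of $V(x)+100\rho x$, and $a_q$ is the unique minimizer of $V(x)-100\rho x$.

Then $q\le201$, and the ties in $[-100\rho,100\rho]$ are exactly the chord slopes.

**LEMMA 5.** *If $V$ is $\rho$-grained, $W$ is $\rho/3$-Lipschitz and $|t|\le2\rho$, then every minimizer of $V(x)+W(x)-tx$ is a node.*

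PROOF. Points outside $[a_0,a_q]$ are excluded by (G3). At the point dividing an edge of length $h$ in the ratio $\theta:1-\theta$, the function exceeds its chord by at least $\theta(1-\theta)h(h-\rho/M-2\rho/3)>0$. ∎

Say that a scale $\rho$ has *level* $0$ if $M^{-2}<\rho\le1$, and level $k\ge1$ if $M^{-k-2}<\rho\le M^{-k-1}$.

**PROPOSITION.** *For each scale $\rho$ of level $k\le\ell$ there is a module with the following properties. Here $\lambda=\lambda(\rho)$ denotes the probability of a tie in $[-100\rho,100\rho]$.*

(M1) *$V$ is $\rho$-grained except with probability $\eta_k$.*

(M2) *$\lambda\ge L^{-90}$. For each interval $I\subset[-0.18,0.18]$ with $|I|\ge L^{-3}$, there is a tie in $\rho I$ with probability at least $\lambda|I|/300$.*

(M3) *For each fixed $\rho/3$-Lipschitz $W$ and $0<\beta\le1$, the function $V+W$ is $\beta\rho$-sharp except with probability $500\lambda\beta+\eta_k$.*

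(M4) *The output is the sum of the outputs of at most $L^{27k}$ distinct submodules of level $0$ and scale $M^k\rho$.*

At level $0$, use one variable $x$ with cost $-x^2-vx$, where $v$ is uniform on $[-\rho/5,\rho/5]$. Its lower and upper bounds are uniform on $[-0.51\rho,-0.5\rho]$ and $[0.5\rho,0.51\rho]$. There is one edge, and its chord slope is within $\rho/100$ of $-v$. All four properties hold with $\lambda=1$. The induction step is carried out in §5, using the following device.

Let $M^{-\ell-2}<\rho\le M^{-1/2}$. Suppose that modules are available at all scales at least $\rho$, with errors $\eta_k\le\eta$, where $M^{-1/8}\le\eta\le M^{-1/9}$. Choose scales $1=\rho_0>\dots>\rho_e=\rho$ with successive ratios in $[L^2,L^4]$; then $e\le L^2$.

An *absorber of resolution $\rho$* consists of $\lceil L^{12}/\lambda(\rho_j)\rceil$ independent modules of each scale $\rho_j$, which is at most $L^{105}$ modules in all. If module $i$ has scale $\rho(i)$ and output $x_i$, the absorber has output and cost

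$$z=\tfrac14\sum_i\rho(i)x_i,\qquad \Theta=\sum_iV_i(x_i).$$

When all its modules are grained, a *configuration* $\omega$ is a choice of one node for each. By Lemma 5, if $\Pi$ is $1.1$-Lipschitz, every minimizer of $\Theta+\Pi(z)$ is a configuration.

Fix $\alpha\in[1,1.1]$ and put $\psi(t)=\max(-t,\alpha t)$ and $\gamma=L^{-15}\rho^2$. Call $\omega$ *isolated* if

$$\Theta(\omega')+\psi(z(\omega')-z(\omega))\ge\Theta(\omega)+\gamma\qquad\text{for all }\omega'\ne\omega .$$

Part (b) below is an isolation argument of the kind used in [2].

**LEMMA 6.** (a) *Except with probability $L^{106}\eta$, all modules are grained, some module of scale $\rho$ has a tie in $[-\rho/4,\rho/4]$, and for all $u\in[-3,3]$ every minimizer of $\Theta+\psi(z-u)$ has $|z-u|\le\rho^2$.*

(b) *Let $\Pi$ be $1.1$-Lipschitz and independent of the absorber, and let $0<\beta\le1$. Except with probability $CL^{14}\beta+L^{105}\eta$, the function $\Theta+\Pi(z)$ has a minimizer $(x_i^*)$ and everywhere exceeds its minimum by at least $\beta\max_i\rho(i)|x_i-x_i^*|$.*

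(c) *Let $u$ be independent of the absorber and uniform on a unit interval in $[-3,3]$, and let $I\subset[-\rho^2,\rho^2]$ be an interval. With probability at least $|I|/(12\rho^2)$, some isolated configuration has $u-z\in I$.*

PROOF. (a) Call a grained module of scale $\rho_j$ a *switch* if it has a tie $t$ with $|t|\le\rho_j/4$, and call $4t/\rho_j$ its *price*. At a minimizer, (G1) forces its output to be an endpoint of the corresponding edge; we say that it is *up* or *down*. Raising it increases $z$ by a *weight* $w\in[\rho_j^2/4,\rho_j^2/2]$, and changes $\Theta$ by the price times $w$.

Put $\Delta=1/(10L^2)$ and $\pi_j=0.7-2\Delta(e-j)\ge0.5$. By (M1), (M2) and Chernoff's inequality, the following hold outside the permitted exceptional event.

- All modules are grained.
- At each scale $\rho_j$, at least $L^9$ switches have prices in $[\pi_j-\Delta,\pi_j]$.
- At each scale of level $0$, at least three quarters of the modules are switches of price at most $0.5$. (Each module is one with probability above $0.78$.)
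- The last two statements also hold with the signs of the prices reversed.

Suppose a minimizer has $z<u-\rho^2$. We claim that every switch of scale $\rho_j$ and price at most $\pi_j$ is up. For $j=e$, raising such a switch would lower the total cost.

Assume the claim for $j$, and suppose that a switch of scale $\rho_{j-1}$, weight $w$ and price at most $\pi_{j-1}$ is down. Raise it, and lower switches of scale $\rho_j$ with prices in $[\pi_j-\Delta,\pi_j]$ and total weight in $[w,w+\rho_j^2/2]$. There are enough of them, since $w\le L^8\rho_j^2/2$. The cost changes by at most $-\Delta w+\rho_j^2$, which is negative because $w\ge L^4\rho_j^2/4$. This proves the claim.

Every scale of level $0$ now contributes positively to $z$, and scale $1$ contributes at least $L^{12}/20$. By (M4), the higher levels together contribute at most $1$ in absolute value. Thus $z>3$, a contradiction. The case $z>u+\rho^2$ is symmetric.

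(b) Minimizing over all outputs but $x_i$ gives $V_i+W_i$, where $W_i$ is $\rho(i)/3$-Lipschitz and independent of $V_i$. Apply (M3) and sum over $i$, noting that $\sum_i\lambda(\rho(i))\le2L^{14}$.

(c) Fix $u$ and apply (a) and (b) with $\beta=L^{-15}$. With probability at least $1/2$, the optimal configuration has $|z-u|\le\rho^2$ and beats all others by $\gamma$. It is then isolated, because $\psi$ is subadditive.

Use this at $1/(6\rho^2)$ or more points spaced $5\rho^2$ apart in the unit interval, each at least $2\rho^2$ from its ends. The resulting translates $z+I$ are disjoint and lie in that interval. Their expected total length is at least $|I|/(12\rho^2)$. ∎

## 5. The construction.

We shall introduce *auxiliary* variables, which are nonnegative and enter linearly. The cost of each is increased by an amount uniform on $[0,M^{-6}]$, and its lower bound is decreased by an amount uniform on $[0,M^{-2}]$. Every other new constraint has right-hand side uniform on $[0,1]$.

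Translating the auxiliary variables restores the lower bounds $0$. Conditionally on all other data, each new right-hand side is then uniform on a unit interval in $[-1,2]$. We work in the translated variables and ignore additive constants in the cost.

PROOF OF THE PROPOSITION. Let $\rho$ have level $k\ge1$, and put $\hat\rho=M\rho$ and $\hat\lambda=\lambda(\hat\rho)$. Take the following independent parts, all built from modules of level below $k$:

- $B=\lceil1/(\hat\lambda J^2)\rceil\le L^{27}$ *base* modules of scale $\hat\rho$, the sum of whose outputs is the new output $x$;
- one absorber of resolution $L^8\hat\rho$, with output $z_0$;
- $J$ absorbers of resolution $M^{1/2}\hat\rho$, with outputs $z_1,\dots,z_J$.

Add auxiliary variables $\nu_0,\dots,\nu_J$ and $\mu_{jh}$, for $1\le j\le J$ and $1\le h\le M$. Impose the constraints

$$z_j+\sum_h\mu_{jh}-\nu_j\le u_j\quad(j\ge1),\qquad z_0+40\hat\rho x-\vartheta\sum_{j,h}\frac hM\mu_{jh}-\nu_0\le u_0, \tag{5.1}$$

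and add to the cost

$$\sum_{j=0}^J(2\nu_j-z_j)-40\hat\rho x+\vartheta\sum_{j,h}\Big(\frac hM\Big)^2\mu_{jh}.$$

The number $\vartheta$ is fixed in step 1. Let $V$ be the new cost function. Call an event *negligible* if its probability is at most $L^C\eta_{k-1}$, with $C$ independent of $C_2$.

Property (M4) is clear. Subtracting $tx$ from the cost amounts to shifting the random costs of the level-$0$ submodules in (M4). Hence the total variation distance between the laws satisfies

$$d_{TV}(V,\ V-tx)\le3L^{27}|t|/\hat\rho . \tag{5.2}$$

*Step 1. The polygon.* If the $\mu_{jh}$ vanish, minimizing over $\nu_j$ leaves absorber $j\ge1$ with cost $\Theta_j+\psi(z_j-u_j)$. Here $\psi$ has $\alpha\in[1,1+M^{-6}]$, determined by the cost of $\nu_j$. Let $s_j$ be the least value of $(u_j-z_j)_+$ at a minimizer, truncated at $M\hat\rho^2$. The $s_j$ are independent and identically distributed, with mean $\bar s$, say.

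An isolated configuration with $u_j-z_j\in[\gamma/5,2\gamma/5]$ is the unique minimizer. Lemma 6(c) therefore gives $cL^{-30}M\hat\rho^2\le\bar s\le M\hat\rho^2$. Put $\vartheta=60\hat\rho^2/(J\bar s)$, so that $1/(JM)\le\vartheta\le1/M$. By Chernoff's inequality, outside a negligible event,

$$S:=\vartheta\sum_js_j\in[40\hat\rho^2,\,80\hat\rho^2].$$

Apply Lemma 6(a) and (b) to these $J$ absorbers, with $\beta=M^{-1/8}$. Outside a negligible event, any total $\sum_h\mu_{jh}\le s_j$ can be accommodated in (5.1) at no extra cost, while each unit beyond $s_j$ costs at least $L^{-105}M^{-1/8}$. Replacing a unit of $\mu_{jh}$ by an increase in $\nu_0$ costs at most $3\vartheta$, which is less. In computing $V$, we may thus replace these absorbers by the constraints $\sum_h\mu_{jh}\le s_j$.

Minimizing now over $\mu$ and $\nu_0$ leaves the cost

$$\sum_{i=1}^BV_i(x_i)+\Theta_0+\Pi(z_0+40\hat\rho x-u_0),\qquad x=\sum_ix_i, \tag{5.3}$$

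where $\Pi$ is convex and piecewise linear. To find it, note that group $j$ can cover an amount $\vartheta s_j$ in the last constraint of (5.1). It does so in $M$ equal portions, and the marginal cost of portion $h$ is within $M^{-3}$ of $(2h-1)/M$. Merging the groups gives the following description.

- $\Pi=\psi$ on $(-\infty,0]$, and $\Pi$ has slope $\alpha$ on $[S,\infty)$. Here $\psi$ and $\alpha$ correspond to $\nu_0$.
- $[0,S]$ is divided into $M$ equal *sides*. On side $h$, $\Pi$ has at most $J$ pieces, with slopes within $M^{-3}$ of $(2h-1)/M-1$.

In particular, $\psi-3S\le\Pi\le\psi$. As a function of $x$, the last term of (5.3) is $44\hat\rho$-Lipschitz. Its sides have a common length in $[\rho,2\rho]$. Its slopes vary by less than $\rho/M$ within a side, and increase by between $79\rho$ and $81\rho$ from one side to the next.

Outside a negligible event all submodules are grained. For given base outputs, the minimum over the absorber is then attained at a configuration. Let $I_i$ be the interval between the extreme nodes of $V_i$. By (G3), moving the $x_i$ to the nearest points of the $I_i$ lowers (5.3) by at least $56\hat\rho$ times the total distance moved.

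On $I=\sum_iI_i$, which has length at most $402B\hat\rho$, define

$$U(x)=\min\Big\{\sum_iV_i(x_i):x_i\in I_i,\ \sum_ix_i=x\Big\}.$$

For a configuration $\omega$, put

$$F_\omega(x)=U(x)+\Theta_0(\omega)+\Pi(z_0(\omega)+40\hat\rho x-u_0)$$

on $I$, and $F_\omega=\infty$ elsewhere.

*Step 2. Property (M1).* Apply Lemma 6(b), with $\beta=M^{-1/8}$, to the absorber $z_0$, taking for the Lipschitz function the minimum over all other variables. Outside a negligible event there is an optimal configuration $\omega^*$, and every other configuration costs at least $\min V+M^{-1/8}\hat\rho^2$.

Put $F=F_{\omega^*}$ and $\zeta=M^{-1/4}\hat\rho$. Since $2\zeta|I|\le M^{-1/8}\hat\rho^2$, step 1 gives

$$F(x)\ge V(x)\ge\min_{x'}\{F(x')+2\zeta|x-x'|\}. \tag{5.4}$$

Suppose that $0\le t\le\zeta$ and that $F-tx$ is $\rho$-grained. It is then $103\rho$-Lipschitz between its extreme nodes, and elsewhere it exceeds its value at the nearer of them. As $\zeta>103\rho$, (5.4) shows that $V=F$ between these nodes and that (G3) carries over. Thus $V-tx$ is $\rho$-grained too.

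Next we count the set $X$ of breakpoints of $U+x^2$, including the ends of $I$. Suppose $p$ base modules have more than one node. On each product of pieces, the minimum defining $U$ is that of a concave function, so it is attained with all outputs but one at breakpoints. Hence $U+x^2$ is the lower envelope of at most $(404J)^p$ affine functions defined on intervals, and $|X|\le3(404J)^{2p}$. Counting $|X|$ as zero on the events already excluded, we have

$$\mathbb E|X|\le3\big(1+\hat\lambda(404J)^2\big)^B\le CJ^2 .$$

Let $X'$ consist of $X$ and the breakpoints of $F+x^2$ within $2\rho$ of $X$. Then $|X'|\le8J|X|$.

For all but finitely many $t$, the functions $F-(t\pm100\rho)x$ have unique minimizers $a_\pm(t)$. These are nondecreasing in $t$, and they are breakpoints. If $a_-=a_+$, then $F-tx$ is grained with $q=0$.

By monotonicity, the set of $t$ for which $a_-<a_+$ and $[a_-,a_+]$ contains a given point has length at most $400\rho$. Exclude these $t$ for every point of $X'$. For each remaining $t$ with $a_-<a_+$, the function $U+x^2$ is affine within distance $2\rho$ of $[a_-,a_+]$.

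In that region, $F$ lies strictly above its chord in the interior of each side of the polygon, and is strictly concave outside the polygon. So $a_\pm$ are endpoints of sides. The sides between them satisfy (G2). They also satisfy (G1), because successive chord slopes increase by at least $79\rho-4\rho$. Thus $F-tx$ is grained.

The expected fraction of $[0,\zeta]$ that was excluded is at most $CJ^3\rho/\zeta=CJ^3M^{-3/4}$. Averaging (5.2) over $t\in[0,\zeta]$ shows that $V$ is grained outside a negligible event. This proves (M1) if $C_2$ is large.

*Step 3. Property (M2).* By induction and the choice of $B$, the following event has probability at least $cJ^{-2}$: the conclusions of step 1 hold for the $J$ absorbers, all base modules are grained, one of them has a tie in $[-\hat\rho,\hat\rho]$, and the others have a single node. On this event, let $\bar x$ be the midpoint of the corresponding edge of $U$. Then

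$$U(x)\ge U(\bar x)-\hat\rho|x-\bar x|-1.1\hat\rho^2\qquad(x\in I). \tag{5.5}$$

Apply Lemma 6(c) with $u=u_0-40\hat\rho\bar x$. With conditional probability at least $cL^{-16}$, some isolated configuration $\omega$ satisfies

$$|z_0(\omega)+40\hat\rho\bar x-u_0-S/2|\le\hat\rho^2 .$$

For this absorber $\gamma=L\hat\rho^2$. Since now $|I|\le402\hat\rho$, and $\psi-3S\le\Pi\le\psi$, isolation gives $F_{\omega'}\ge F_\omega+(L-C)\hat\rho^2$ on $I$ for every $\omega'\ne\omega$. Hence a minimizer $x^*$ of $F_\omega$ minimizes $V$, and $V\le F_\omega$ with equality at $x^*$.

On $[0,S]$, $\Pi(t)$ differs from $(t-S/2)^2/S-S/4$ by at most $\hat\rho^2/M$. At $|x-\bar x|=0.4\hat\rho$, the $\Pi$-term of $F_\omega$ therefore exceeds its value at $\bar x$ by more than $2.7\hat\rho^2$. By convexity, the excess is at least $6\hat\rho|x-\bar x|$ farther out. With (5.5), this forces $|x^*-\bar x|<0.4\hat\rho$.

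So $x^*$ is interior both to the edge of $U$ and to the polygon. The one-sided derivatives of $F_\omega$ at $x^*$ thus differ by at most $81\rho+\hat\rho/M=82\rho$. It follows that $x^*$ does not minimize $V-100\rho x$, and so $V$ has a tie in $[0,100\rho]$. We conclude that

$$\lambda\ge cJ^{-2}L^{-16}\ge L^{-90}.$$

For the second part of (M2), cover $[-100,100]$ by at most $201/|I|$ translates of the interval $I$ specified there. By (5.2), the probabilities of a tie in $\rho$ times these translates differ by at most $CL^{27}/M$.

*Step 4. Property (M3).* Let $V$ be grained. By Lemma 5, the minimizer of $V+W-tx$ changes at most $q\le201$ times as $t$ crosses $[-2\rho,2\rho]$. For $t\in[0,\rho]$, this function is $\beta\rho$-sharp unless a change occurs within $\beta\rho$ of $t$. The exceptional fraction of $[0,\rho]$ is at most $402\beta$, and it is zero if $q=0$. The event $q\ge1$ has probability at most $\lambda$. Averaging (5.2) over $t\in[0,\rho]$ proves (M3). ∎

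PROOF OF THEOREM 2. Take an absorber of resolution $\rho=M^{-\ell-1}$. Add one auxiliary variable $\nu$, the constraint $z-\nu\le u$, and the cost $2\nu-z$. Minimizing over $\nu$ leaves $\Theta+\psi(z-u)$.

We first put this program in the form $(Q(v,u))$. A module has at most $L^{138}$ immediate submodules, so there are at most $M$ modules in all if $c_0$ is small. There are then at most $M^3$ variables and constraints.

Whatever the feasible values of the level-$0$ variables, the optimal auxiliary variables are at most $M^5$, by (5.1) and the bound $\vartheta\ge1/(JM)$. Give each an upper bound uniform on $[M^6,M^6+1]$. This makes the feasible set bounded and changes no cost function.

All perturbation intervals have lengths between $M^{-6}$ and $1$. Rescaling the variables and constraints gives them length $1$. The result is an $M^{C_3}$-bounded class of feasible concave quadratic programs, with $C_3$ absolute. Take $M=\lfloor K^{1/C_3}\rfloor$, so that $\rho\le K^{-c\log K/\log\log K}$.

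With probability at least $1-K^{-c}$, the conclusions of Lemma 6(a) and of theorem 1 both hold. On this event $z\ne u$ almost surely, since $z$ lies in a finite set independent of $u$. One of the constraints $\nu\ge0$ and $z-\nu\le u$ then has slack $|z-u|\in(0,\rho^2]$. After rescaling, this slack is at most $K^C\rho^2$.

It remains to bound $\sigma$. Since $f$ is concave, the curvature condition forces $A_I$ to be square. For every feasible displacement $d$, theorem 1(a) bounds the increase of the objective below in two ways: by $K^{-C}|d|^2$, and by

$$\sum_{i\in I}y_i|a_i\cdot d|-K|d|^2\ \ge\ K^{-C}\sigma|d|-K|d|^2 .$$

A weighted average of the two shows that the increase is at least $K^{-C}\sigma|d|$, with a larger $C$.

Now reverse a switch of scale $\rho$, which exists by Lemma 6(a), and readjust $\nu$. This gives a feasible displacement with $|d|\ge K^{-C}\rho$ that increases the objective by at most $2\rho^2$. Hence $\sigma\le K^C\rho$, and theorem 2 follows. ∎
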